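# The Price of One-sided Excess Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaillard, Stoltz and van Erven (2014) bound the regret against each of $K$ experts in terms of the squared excess losses of this expert, and also in terms of its positive excess losses, both times with a factor logarithmic in $K$. We show that the two improvements cannot be combined at this price. Over $T$ rounds, a bound in terms of the squared positive excess losses costs every strategy a factor of order $\sqrt{K\ln T}$, and a new algorithm attains this factor. More generally, when the square is replaced by a convex penalty and the learning rate is fixed, we determine up to universal constants the quantity that must replace $\ln K$. As applications, we classify the penalties given by powers and exhibit learning rates that provably cannot be tuned without a cost polynomial in $K$. We conclude by showing that the penalty paid by the Prod algorithm cannot be lowered at any point.

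## 1. Introduction

We consider prediction with the advice of $K\ge2$ experts. At each round $t=1,\dots,T$, a strategy maps the past losses to a probability vector $\boldsymbol p_t$. A loss vector $\boldsymbol\ell_t\in[0,1]^K$ is then revealed, and the learner suffers $\widehat\ell_t=\boldsymbol p_t^\top\boldsymbol\ell_t$. The instantaneous regret against expert $k$ is $r_{k,t}=\widehat\ell_t-\ell_{k,t}$, and the regret is $R_{k,T}=\sum_{t\le T}r_{k,t}$. The quantity $-r_{k,t}$ is the *excess loss* of the expert. We write $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$.

**Expert-dependent bounds.** Building on the Prod algorithm of Cesa-Bianchi et al. (2007), Gaillard et al. (2014) obtained the second-order bound
$$R_{k,T}\lesssim\sqrt{\ln K\,\textstyle\sum_t r_{k,t}^2}\tag{1}$$
for all $k$ at once. Here we omit additive terms and factors in $\ln\ln T$. From it they derived an improvement for small excess losses,
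$$R_{k,T}\lesssim\sqrt{\ln K\,\textstyle\sum_t (r_{k,t})_-}\,,\tag{2}$$
which counts only the rounds in which the expert does worse than the learner. Refinements are due to Koolen and van Erven (2015), Luo and Schapire (2015) and Wintenberger (2017). A third bound,
$$R_{k,T}\lesssim\sqrt{\ln (KT)\,\textstyle\sum_t \ell_{k,t}^2}\,,\tag{3}$$
seemed to require an "impossible tuning" of the learning rate, but was later established by Foster et al. (2015) and, with an efficient algorithm, by Chen et al. (2021).

**One-sided excess losses.** The three sums have a natural common improvement, the one-sided variance
$$V^-_{k,T}=\sum_{t=1}^T(r_{k,t})_-^2\ \le\ \min\Bigl\{\sum_t r_{k,t}^2,\ \sum_t(r_{k,t})_-,\ \sum_t\ell_{k,t}^2\Bigr\}.$$
One may therefore hope for a regret of order $\sqrt{V^-_{k,T}}$, up to logarithmic factors. We prove that this is impossible. Once $T$ exceeds a fixed power of $K$, the best bound of this form is
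$$R_{k,T}=O\Bigl(\sqrt{K\ln T\;V^-_{k,T}}+K\ln T\Bigr).\tag{4}$$

This is a special case of a general picture. Call *penalty* a continuous convex function $\phi$ on $[-1,1]$ with $0\le\phi(r)\le|r|$, and let $\Phi_{k,T}=\sum_{t\le T}\phi(r_{k,t})$. We study the untuned and the tuned bounds
$$R_{k,T}\le\eta\,\Phi_{k,T}+B/\eta,\tag{5}$$
$$R_{k,T}\le\sqrt{C\,\Phi_{k,T}}+C.\tag{6}$$
A bound is *attainable at horizon $T$* if some strategy, which may know $T$, satisfies it for all $k$ and all loss sequences. We denote by $B_K(\phi,\eta)$ the infimum of the $B$ for which (5) is attainable at every horizon. We denote by $C_{K,T}(\phi)$ the infimum of the $C$ for which (6) is attainable at horizon $T$.

Sections 2 and 3 determine $B_K(\phi,\eta)$ up to universal constants for every penalty. Section 4 treats tuned bounds and proves (4) together with its optimality. Section 5 shows that a logarithmic dependence on $K$ is possible only for the penalties that (1) already covers. In particular, (2) cannot be improved by raising $(r_{k,t})_-$ to any power $q\in(1,2]$: the factor $\ln K$ becomes $K\ln T$. Section 6 gives an exact optimality property of Prod and extends the results to experts that report their confidences. We have not tried to optimize numerical constants.

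**Earlier impossibility results.** Foster et al. (2015) study the attainability of bounds that depend on the comparator and on the data. The bounds (5) and (6) also depend on the learner's own losses, so a lower bound must cover strategies that deliberately enlarge the right-hand side. Marinov and Zimmert (2021) rule out a learner-dependent bound of a different kind, for the quantile regret and the variance of the losses under $\boldsymbol p_t$; see also Freund et al. (2026). Closest to our lower bounds is the trade-off between the regrets against two experts (Even-Dar et al., 2008; Koolen, 2013), which our adversary exploits $K-1$ times against the same expert. To our knowledge, neither upper nor lower bounds were known for $V^-_{k,T}$ or for general penalties.

## 2. The best untuned bound for each penalty

We will often use that, by convexity, every penalty satisfies
$$\phi(\rho r)\le\rho\,\phi(r)\qquad\text{for }\rho\in[0,1].\tag{7}$$
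For $x\in(0,1]$ we define
$$\kappa_\phi(x)=\inf_{0<|z|\le1}\frac{x\,\phi(z)+\phi(-xz)}{z^2},\qquad J_K(\phi)=\int_0^1\frac{\min\{Kx,1\}}{\kappa_\phi(x)}\,\mathrm dx\in(0,\infty].\tag{8}$$
The numerator in $\kappa_\phi$ is the weighted penalty of two experts, of weights $x$ and $1$, whose instantaneous regrets $z$ and $-xz$ balance each other.

> **Algorithm 1: Regularized leader for a penalty $\phi$**
>
> *Parameter:* a learning rate $\eta\in(0,1/2]$. Let $h_\phi(x)=\int_0^1\min\{x,y\}\,\mathrm dy/\kappa_\phi(y)$.
>
> *For* each round $t=1,2,\dots$
> 1. play the probability vector $\boldsymbol p_t$ that maximizes $\eta\sum_kp_k(R_{k,t-1}-\eta\Phi_{k,t-1})+9\sum_kh_\phi(p_k)$;
> 2. observe $\boldsymbol\ell_t$ and update all $R_{k,t}$ and $\Phi_{k,t}$.

**Theorem 1.** *For all penalties $\phi$, all $K\ge2$ and all $\eta\in(0,1/2]$,*
$$\frac{J_K(\phi)}{13000}\le B_K(\phi,\eta)\le 9\,J_K(\phi).$$
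*When $J_K(\phi)$ is finite, Algorithm 1 attains the upper bound.*

Direct computations give the following examples.

| $\phi(r)$ | $\kappa_\phi(x)$ | $J_K(\phi)$ |
|---|---|---|
| $r^2$ | $x+x^2$ | $\Theta(\ln K)$ |
| $r_-$ | $x$ | $1+\ln K$ |
| $r_-^q$, with $1<q<2$ | $x^q$ | $\frac{K^{q-1}}{2-q}+\frac{K^{q-1}-1}{q-1}$ |
| $r_-^2+\theta r_+^2$, with $0<\theta\le1$ | $\theta x+x^2$ | $K\ln\bigl(1+\frac1{K\theta}\bigr)+\frac1\theta\ln\frac{1+K\theta}{1+\theta}$ |
| $r_-^2$ | $x^2$ | $\infty$ |

Up to linear terms, $h_\phi$ gives the Shannon entropy in the second line and a Tsallis entropy in the third. Such regularizers are familiar from Audibert and Bubeck (2010), and adding a correction to the losses goes back to Hazan and Kale (2010). What makes them fit together here is part (ii) of the next lemma, whose proof is in Appendix A.1.

**Lemma 2.** *Let $\phi$ be a penalty and $\kappa=\kappa_\phi$.*

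*(i) The function $\kappa(x)/x$ is nondecreasing and $\kappa(x)/x^2$ is nonincreasing. Hence $\kappa$ is continuous, and is either positive or identically zero.*

*(ii) If $\boldsymbol p$ is a positive probability vector and $\boldsymbol r\in[-1,1]^K$ satisfies $\boldsymbol p^\top\boldsymbol r=0$, then $\sum_k\kappa(p_k)\,r_k^2\le2\sum_kp_k\,\phi(r_k)$.*

*(iii) For all $x\in(0,1]$ and $A>2\kappa(x)$, there is a centered two-valued random variable $Z$ with $|Z|\le1$ and $\mathbb E[x\phi(Z)+\phi(-xZ)]<A\,\mathbb E[Z^2]$.*

In both halves of the proof of Theorem 1 we absorb the learning rate. We set $\psi=\eta\phi$, so that $\psi(r)\le|r|/2$, and we write $\kappa=\kappa_\psi=\eta\kappa_\phi$ and $J=J_K(\psi)=J_K(\phi)/\eta$. Taking $z=1$ in (8) gives $\kappa(x)\le x$. The claim is then that the best constant $b$ in
$$F_{k,T}:=\sum_{t=1}^T\bigl(r_{k,t}-\psi(r_{k,t})\bigr)\le b\tag{9}$$
lies between $J/13000$ and $9J$.

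**Proof of the upper bound in Theorem 1.** Assume $J<\infty$ and let $h=h_\psi$. This function is continuous and nonnegative, with $h'(x)=\int_x^1\mathrm dy/\kappa(y)$. Thus $h''=-1/\kappa$ and $h'(0+)=\infty$. Define
$$\Psi(\boldsymbol F)=\max_{\boldsymbol q}\Bigl\{\boldsymbol q^\top\boldsymbol F+9\sum_kh(q_k)\Bigr\},$$
where $\boldsymbol q$ ranges over probability vectors. Then $\Psi(\boldsymbol F)\ge\max_kF_k$ and $\Psi(\boldsymbol 0)=9Kh(1/K)=9J$. It suffices to show that $\Psi(\boldsymbol F_t)$ does not increase.

Fix a round and drop its index from $\boldsymbol p$ and $\boldsymbol r$. The algorithm plays the maximizer $\boldsymbol p$ for $\boldsymbol F_{t-1}$. This maximizer has positive coordinates, so $F_{k,t-1}+9h'(p_k)$ does not depend on $k$. Let $d_k=r_k-\psi(r_k)$, which satisfies $|d_k|\le\frac32|r_k|$, and let $D(q,p)=h(p)+h'(p)(q-p)-h(q)$. We obtain
$$\Psi(\boldsymbol F_t)-\Psi(\boldsymbol F_{t-1})=\boldsymbol p^\top\boldsymbol d+\max_{\boldsymbol q}\sum_k\bigl[(q_k-p_k)d_k-9D(q_k,p_k)\bigr].$$

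For $q_k\ge2p_k$, the derivative of the bracket in $q_k$ is $d_k-9\int_{p_k}^{q_k}\mathrm dy/\kappa(y)\le\frac32-9\ln2<0$. So it is enough to bound the bracket for $q_k\le2p_k$. In that range, Lemma 2(i) gives $\kappa\le4\kappa(p_k)$ between $p_k$ and $q_k$, whence $D(q_k,p_k)\ge(q_k-p_k)^2/(8\kappa(p_k))$. The bracket is therefore at most
$$\tfrac29\,\kappa(p_k)\,d_k^2\le\tfrac12\,\kappa(p_k)\,r_k^2 .$$
By Lemma 2(ii), the brackets sum to at most $\sum_kp_k\psi(r_k)=-\boldsymbol p^\top\boldsymbol d$. ∎

## 3. An adversary that uses two experts at a time

Strategies are deterministic, so an adversary that looks at $\boldsymbol p_t$ before choosing $\boldsymbol\ell_t$ defines an ordinary loss sequence. We start with three elementary facts.

* **Realization.** Any $\boldsymbol r$ with $\boldsymbol p_t^\top\boldsymbol r=0$ and $\max_kr_k-\min_kr_k\le1$ is the vector of instantaneous regrets for the losses $\ell_{k,t}=\max_ir_i-r_k$.
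* **Monotonicity.** A strategy that satisfies one of our bounds at time $T$ satisfies it at all earlier times, since the remaining losses may be zero. It also yields a strategy with the same bound for fewer experts, by duplicating one of them.
* **Halving.** Let $m=\lfloor\log_2K\rfloor$ and start with $2^m$ candidates. At each round, keep a half of the candidates that has weight at most $1/2$, give it loss $0$, and give loss $1$ to all other experts. The last candidate has $r_{k,t}\ge1/2$ for $t=1,\dots,m$.

The following lemma gives the lower bounds for both (5) and (6). Expert $K$ is allowed a penalty of its own, which will let us assign it a different learning rate in Section 4.

**Lemma 3.** *Let $\psi_0,\psi_1$ be penalties bounded by $|r|/2$ and let $b_0,b_1\ge0$. Suppose that a strategy ensures, for all loss sequences and all $j<K$,*
$$F_{K,T}:=\sum_{t\le T}\bigl(r_{K,t}-\psi_0(r_{K,t})\bigr)\le b_0,\qquad F_{j,T}:=\sum_{t\le T}\bigl(r_{j,t}-\psi_1(r_{j,t})\bigr)\le b_1 .$$
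*Let $0<4\alpha\le\beta$ and $\tau>0$, and let $g:[\alpha,\beta]\to(0,\infty)$ be nondecreasing with $g(x)/x^2$ nonincreasing. Assume that for each $x\in[\alpha,\beta]$ there is a centered two-valued random variable $Z$ such that*

*(a) $|Z|\le\min\{1,\ 1/x,\ x/(20g(x))\}$;*

*(b) $\mathbb E[x\psi_1(Z)+\psi_0(-xZ)]\le g(x)\,\mathbb E[Z^2]$;*

*(c) $g(x)\,\mathbb E[Z^2]\ge\tau$.*

*If $T\ge(K/\tau)\int_\alpha^\beta y\,\mathrm dy/g(y)$, then for all $\xi\ge2\alpha$,*
$$\frac{b_0}{K-1}+\xi\,b_1\ \ge\ \frac1{1000}\int_{2\alpha}^{\beta/2}\frac{\min\{\xi,y\}}{g(y)}\,\mathrm dy.\tag{10}$$

The adversary keeps a multiplier $x_j$ for the constraint of each expert $j<K$ and moves it in the direction of the regret against $j$. This resembles the martingale of posteriors in repeated games with incomplete information (Aumann and Maschler, 1995).

**Proof.** We may assume $\xi\le\beta/2$, since the right-hand side of (10) is constant beyond this value. For $x>0$, define
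$$G(x)=\frac1{250}\int_\alpha^\beta\frac{(\min\{x,y\}-\alpha)(\beta-\max\{x,y\})}{(\beta-\alpha)\,g(y)}\,\mathrm dy .$$
This function is continuously differentiable. It satisfies $G''=-1/(250g)$ on $(\alpha,\beta)$, and it is affine and nonpositive on either side of this interval. Moreover,
$$\max G\le\frac1{250}\int_\alpha^\beta\frac{y\,\mathrm dy}{g(y)}.$$
Restricting the integral to $[2\alpha,\beta/2]$ shows that $G(\xi)$ is at least the right-hand side of (10).

The multipliers $x_1,\dots,x_{K-1}$ start at $\xi$ and will remain positive. Consider the potential
$$\Pi=F_K+\sum_{j<K}\bigl(x_j(F_j-b_1)+G(x_j)\bigr).$$
The guarantees of the strategy hold at all times $t\le T$, so at these times
$$\Pi\le b_0+\sum_{j<K}G(x_j).\tag{11}$$
Suppose that (10) fails. Then initially $\Pi=(K-1)(G(\xi)-\xi b_1)>b_0$. We show that whenever $\Pi>b_0$, the adversary can increase $\Pi$ by at least $2\tau/5$ in one round.

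By (11), some $j<K$ has $G(x_j)>0$, so that $x:=x_j\in(\alpha,\beta)$. Let $Z$ be the random variable associated with $x$, let $\sigma^2=\mathbb E[Z^2]$, and let $\boldsymbol p$ be the learner's weights. The adversary sets $r_k=0$ for $k\notin\{j,K\}$ and distinguishes two cases.

*Case 1: $p_j\ge4xp_K$.* Let $\mu=\min\{1,x\}/2$. Take $r_K=\mu$ and $r_j=-\mu p_K/p_j$, with $r_j=0$ if $p_K=0$. Leave the multipliers unchanged. As $|r_j|\le\mu/(4x)\le1/8$, this vector is realizable. The potential increases by at least
$$\frac\mu2-\frac32\,x\,|r_j|\ge\frac\mu8=\frac{\min\{1,x\}}{16}.$$
This exceeds $\tau$, because (a) and (c) give $\tau\le(x/20)\min\{1,1/x\}=\min\{1,x\}/20$.

*Case 2: $p_j<4xp_K$.* Consider the random move
$$r_j=\frac Z5,\qquad r_K=-\frac{p_j}{p_K}\,\frac Z5,\qquad x'=x+10\,g(x)\,Z,$$
where $x'$ is the new value of $x_j$. By (a), we have $|r_j|+|r_K|\le(1+4x)|Z|/5\le1$, so the move is realizable. Also by (a), $x'\in[x/2,3x/2]$. The potential changes by
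$$\bigl[r_K+(x'-x)(F_j-b_1)\bigr]+x'r_j-\bigl[\psi_0(r_K)+x'\psi_1(r_j)\bigr]+\bigl[G(x')-G(x)\bigr],$$
where $F_j$ is the value before the round. We take expectations term by term.

* The first bracket is centered.
* We have $\mathbb E[x'r_j]=2g(x)\sigma^2$.
* By (7), the second bracket is at most $\frac45\psi_0(-xZ)+\frac3{10}x\psi_1(Z)$. By (b), its expectation is at most $\frac45g(x)\sigma^2$.
* On $[x/2,3x/2]\cap[\alpha,\beta]$ we have $g\ge g(x)/4$. Hence $G''\ge-4/(250g(x))$ almost everywhere on $[x/2,3x/2]$. By Taylor's formula, the expectation of the last bracket is at least $-\frac{2}{250g(x)}\cdot100\,g(x)^2\sigma^2=-\frac45g(x)\sigma^2$.

The expected change is thus at least $\frac25g(x)\sigma^2\ge2\tau/5$. The adversary picks a value of $Z$ for which the change is at least this large.

After $T$ rounds we have $\Pi>b_0+2\tau T/5>b_0+(K-1)\max G$, which contradicts (11). ∎

**Proof of the lower bound in Theorem 1.** Assume that (9) is attainable at every horizon. Let $\beta$ be the supremum of the $x\in(0,1]$ with $\kappa(x)\le x/50$, with $\beta=0$ if there is none. We split the integral $J$ at $\beta$.

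Halving gives $b\ge m/4$, and $1+\ln K\le3m$. Therefore
$$\int_\beta^1\frac{\min\{Kx,1\}}{\kappa(x)}\,\mathrm dx\le50(1+\ln K)\le600\,b.$$

If $\beta>0$, we apply Lemma 3 with $\psi_0=\psi_1=\psi$, $b_0=b_1=b$, $\xi=1/K$, a small $\alpha>0$, and $g(x)=2\kappa(x)+\varepsilon x^2$ for some $\varepsilon\in(0,1/100]$. By Lemma 2(i), $g$ has the required monotonicity properties and $g(x)\le x/20$ on $(0,\beta]$. Condition (a) thus reduces to $|Z|\le1$.

For each $x$, Lemma 2(iii) provides a variable $Z$ that satisfies (b) strictly, and hence also in a neighborhood of $x$. Finitely many such variables cover $[\alpha,\beta]$, so (c) holds for some $\tau>0$. Taking $T$ large and using $1/(K-1)+1/K\le3/K$, we get
$$3b\ge\frac1{1000}\int_{2\alpha}^{\beta/2}\frac{\min\{Ky,1\}}{2\kappa(y)+\varepsilon y^2}\,\mathrm dy .$$
We let $\alpha$ and $\varepsilon$ tend to $0$. Since $\kappa(2y)\ge2\kappa(y)$, the substitution $x=2y$ then yields
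$$\int_0^\beta\frac{\min\{Kx,1\}}{\kappa(x)}\,\mathrm dx\le2\int_0^{\beta/2}\frac{\min\{Ky,1\}}{\kappa(y)}\,\mathrm dy\le12000\,b .$$
Altogether $J\le12600\,b$. ∎

## 4. Lower bound and algorithm for tuned learning rates

A tuned bound implies an untuned bound for every learning rate, and the adversary may select a different rate for each expert. As we now show, this can make (6) much more expensive than (5).

### 4.1. A lower bound linear in the number of experts

For $v\in(0,1]$, let $Y_v$ equal $1$ with probability $v/(1+v)$ and $-v$ otherwise. It is centered, with $\mathbb E[Y_v^2]=v$ and $\mathbb E|Y_v|\le2v$.

**Theorem 4.** *Let $\phi$ be a penalty and $0<\theta\le1/(8K)$. Assume that there are $u,v$ with $0<|u|\le1$ and $0<v\le1$ such that*
$$v\,\phi(u)+\phi(-vu)\le\theta\,v\,u^2.\tag{12}$$
*If the bound $R_{k,T}\le\sqrt{C\,\Phi_{k,T}}+B$, with $0<C\le B$, is attainable at a horizon $T\ge4(B/C)^2/(\theta^3u^2v)$, then*
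$$C\ge\frac K{4500}\,\ln\frac1{2K\theta}.$$

For $\phi(r)=r_-^2$, condition (12) holds with $u=1$ and $v=\theta$. The choice $\theta=(4/T)^{1/4}$ gives
$$C_{K,T}(r_-^2)\ge\frac K{18000}\,\ln\frac T{64K^4}\qquad\text{for all }T\ge(12K)^4.\tag{13}$$
A much larger additive term does not help. The choice $\theta=T^{-1/8}$ gives $C=\Omega(K\ln T)$ for $T\ge(3K)^{16}$, even if $B=CT^{1/4}/2$.

Here is the intuition. An expert that wins rarely by much and loses often by little collects almost no penalty, so the learner can afford almost no regret against it. Over a stretch of cumulative variance $n$, this forces a regret of order $\sqrt{n\ln n}$ against expert $K$. When $K-1$ such experts take turns, these regrets add up to order $K\sqrt{n\ln n}$, while the penalty of expert $K$ is only $O(Kn)$.

**Proof.** Let $\eta=C/(4B)\le1/4$ and $\delta=\theta|u|\le1/16$. We use the inequality $\sqrt{C\Phi}\le\eta'\Phi+C/(4\eta')$, with $\eta'=\eta$ for the experts $j<K$ and $\eta'=\eta\delta$ for expert $K$. The strategy then satisfies the guarantees of Lemma 3 with
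$$\psi_1=\eta\phi,\qquad b_1=2B,\qquad\psi_0=\eta\delta\phi,\qquad b_0=2B/\delta .$$
We choose
$$\alpha=\frac1{|u|},\qquad\xi=\frac1{K\delta},\qquad\beta=2\xi,\qquad g(x)=3\eta\delta x^2,\qquad\tau=3\eta\delta v.$$
Note that $\xi/\alpha=1/(K\theta)\ge8$. For $x\in[\alpha,\beta]$ we take $Z=uY_v/(x|u|)$.

Condition (a) holds because $|Z|\le1/x\le1$ and $60\eta\delta\le1$. Condition (c) holds with equality. For (b), we use $x|u|\ge1$, (7) and (12) to get
$$\mathbb E[x\,\phi(Z)]\le\frac{\mathbb E[\phi(uY_v)]}{|u|}\le\delta v,\qquad\mathbb E[\phi(-xZ)]\le\mathbb E|Y_v|\le2v.$$
The left-hand side of (b) is thus at most $3\eta\delta v=g(x)\,\mathbb E[Z^2]$.

The horizon required by the lemma is
$$\frac{K\ln\bigl(2/(K\theta)\bigr)}{9\eta^2\delta^2v}\le\frac2{9\eta^2\theta^3u^2v}\le T .$$
Inequality (10) therefore gives
$$\frac{6B}{K\delta}\ge\frac1{3000\,\eta\delta}\,\ln\frac1{2K\theta},$$
and the claim follows from $\eta B=C/4$. ∎

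### 4.2. A matching algorithm (logarithmic barrier with multiple learning rates)

Let $\phi$ be $r_-^2$ or $r_+^2$. Then $\kappa_\phi(x)=x^2$, which suggests a logarithmic barrier. This regularizer has been used with individual learning rates in bandit problems (Agarwal et al., 2017; Wei and Luo, 2018). We combine it with the weights $p_k\propto\eta_kw_k$ of Gaillard et al. (2014).

> **Algorithm 2: Barrier with multiple learning rates (ML-Barrier)**
>
> *Parameter:* $\Lambda=2K\ln(\mathrm eT)$.
>
> *Initialization:* $S_{k,0}=0$ and $\eta_{k,0}=1/2$ for all $k$.
>
> *For* each round $t=1,\dots,T$
> 1. let $\lambda_{t-1}$ minimize $P_{t-1}(\lambda)=\lambda-\sum_k\ln(\lambda/\eta_{k,t-1}-S_{k,t-1})$ over the $\lambda\ge0$ for which all logarithms are defined;
> 2. set $w_{k,t-1}=1/(\lambda_{t-1}-\eta_{k,t-1}S_{k,t-1})$ and play $p_{k,t}\propto\eta_{k,t-1}w_{k,t-1}$;
> 3. observe $\boldsymbol\ell_t$ and set $S_{k,t}=S_{k,t-1}+r_{k,t}-3\eta_{k,t-1}\phi(r_{k,t})$ and $\eta_{k,t}=\sqrt{\Lambda/(4\Lambda+\Phi_{k,t})}$.

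**Theorem 5.** *Let $\phi(r)=r_-^2$ or $\phi(r)=r_+^2$. For all loss sequences and all $k$, Algorithm 2 ensures*
$$R_{k,T}\le7\sqrt{\Lambda\,\Phi_{k,T}}+2\Lambda .$$
*In particular, $C_{K,T}(\phi)\le98K\ln(\mathrm eT)$.*

Together with (13), this proves (4) and its optimality.

**Proof.** The function $P_t$ is strictly convex and tends to infinity at the open ends of its domain, so $\lambda_t$ exists. Since $P_t'(\lambda_t)\ge0$, we have $\sum_kw_{k,t}\le1$.

We first show that $P_t(\lambda_t)$ does not increase. Fix a round and write
$$w_k=w_{k,t-1},\qquad z_k=\eta_{k,t-1}r_{k,t}\in[-\tfrac12,\tfrac12],\qquad d_k=z_k-3\phi(z_k)\le\tfrac12.$$
Step 2 ensures $\sum_kw_kz_k=0$. As $\lambda_{t-1}\ge0$, $\eta_{k,t}\le\eta_{k,t-1}$, and $\phi$ is homogeneous of degree two,
$$\frac{\lambda_{t-1}}{\eta_{k,t}}-S_{k,t}\ge\Bigl(\frac{\lambda_{t-1}}{\eta_{k,t-1}}-S_{k,t-1}\Bigr)(1-w_kd_k)>0 .$$
Hence $P_t(\lambda_t)\le P_t(\lambda_{t-1})\le P_{t-1}(\lambda_{t-1})-\sum_k\ln(1-w_kd_k)$.

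Let $N=\{k:\phi(z_k)>0\}$. For $k\notin N$ we have $d_k=z_k$, and $\ln(1-w_kz_k)\ge-w_kz_k-w_k^2z_k^2$. For $k\in N$, concavity of the logarithm gives
$$\ln(1-w_kd_k)\ge w_k\ln(1-z_k+3z_k^2)\ge w_k(-z_k+z_k^2).$$
The last step uses $\mathrm e^{a+a^2}\le1+a+3a^2$ for $|a|\le1/2$. This holds because the power series of $(\mathrm e^{a+a^2}-1-a)/a^2$ has nonnegative coefficients and is less than $3$ at $a=1/2$. Summing over $k$, we get
$$\sum_k\ln(1-w_kd_k)\ge\sum_{k\in N}w_kz_k^2-\sum_{k\notin N}w_k^2z_k^2 .$$
The right-hand side is nonnegative. Indeed, the nonzero $z_k$ with $k\notin N$ all have the same sign, so
$$\sum_{k\notin N}w_k^2z_k^2\le\Bigl(\sum_{k\notin N}w_kz_k\Bigr)^2=\Bigl(\sum_{k\in N}w_kz_k\Bigr)^2\le\sum_{k\in N}w_kz_k^2,$$
where the last step is the Cauchy–Schwarz inequality. We conclude that $P_T(\lambda_T)\le P_0(K)=K-K\ln(2K)$.

Next we bound $\lambda_T$. Since $\eta_{k,T}S_{k,T}\le T/2$, we have $P_T'(K+T/2)\ge0$, and thus $\lambda_T\le K+T/2$. Also $1/\eta_{k,T}\le\sqrt{5T}$ and $-S_{k,T}\le5T/2$. The arguments of the logarithms in $P_T(\lambda_T)$ are therefore at most $(K+T/2)\sqrt{5T}+5T/2\le2K\mathrm eT^2$. It follows that $\lambda_T\le K+K\ln(\mathrm eT^2)=\Lambda$, whence
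$$S_{k,T}\le\Lambda/\eta_{k,T}\le2\Lambda+\sqrt{\Lambda\Phi_{k,T}} .$$

Finally, $4\Lambda+\Phi_{k,t-1}\ge\Phi_{k,t}$ implies, with the convention $0/0=0$,
$$R_{k,T}-S_{k,T}=3\sum_t\eta_{k,t-1}\phi(r_{k,t})\le3\sqrt\Lambda\sum_t\frac{\Phi_{k,t}-\Phi_{k,t-1}}{\sqrt{\Phi_{k,t}}}\le6\sqrt{\Lambda\Phi_{k,T}}.$$
Adding the last two displays concludes the proof. ∎

## 5. First application: the penalties that have a logarithmic price

Let $\theta_\phi=\inf_x\kappa_\phi(x)/x\in[0,2]$ and $L=\ln\bigl(K\lceil\log_2(2T)\rceil\bigr)$. The two corollaries of this section are proved in Appendices A.2 and A.3.

**Corollary 6.** *For a penalty $\phi$ and $\eta\in(0,1/2]$, the following are equivalent:*

*(i) $B_K(\phi,\eta)=O(\ln K)$;*

*(ii) $\theta_\phi>0$;*

*(iii) there are $\theta>0$ and $\gamma\in\mathbb R$ such that $\phi(r)\ge\theta r^2+\gamma r$ on $[-1,1]$.*

*Moreover, there is a universal constant $c>0$ such that*
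$$c\,\min\{K,\ 1/\theta_\phi\}\le C_{K,T}(\phi)\le72L/\theta_\phi .$$
*The lower bound holds for $T$ large enough, depending on $\phi$ and $K$. The upper bound holds for all $T$, and it is implied by the second-order bound alone.*

In this sense, (1) contains every bound of the form (6) that is sublinear in $K$. If such a bound holds at a large horizon with $C<cK$, then $1/\theta_\phi\le C/c$. The second-order bound then already yields the same bound with $C$ multiplied by $O(L)$.

**Powers of the excess losses.** For powers there are exactly three regimes. We consider $\phi(r)=r_-^a+r_+^b$ with $a,b\in[1,\infty]$, where an infinite exponent means that the term is absent.

**Corollary 7.** *Let $s=\min\{a,b\}<\infty$ and $s'=\max\{a,b\}$. The following holds as soon as $T$ exceeds a fixed power of $K$. This power and the implied constants depend only on $a$ and $b$.*

*(i) If $s=1$ or $s'\le2$, then $C_{K,T}(\phi)$ is $\Omega(\ln K)$ and $O(\ln K+\ln\ln T)$.*

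*(ii) If $1<s\le2<s'$, then $C_{K,T}(\phi)=\Theta(K\ln T)$.*

*(iii) If $s>2$, then $C_{K,T}(\phi)$ is $\Omega(M)$ and $O(MK\ln T)$, where $M=T^{(s-2)/(2s-2)}$.*

The bounds (1) and (2) correspond to $(a,b)=(2,2)$ and $(a,b)=(1,\infty)$. Both lie on the boundary of the first regime: increasing any of their finite exponents leaves it. We do not address the $\ln\ln T$ gap in (i), or the dependence on $K$ in (iii).

**A tuning that is provably impossible.** Take $\phi(r)=r_-^q$ with $1<q<2$. For each fixed $\eta\le1/2$, Theorem 1 provides a strategy with
$$R_{k,T}\le\eta\,\Phi_{k,T}+O(K^{q-1})/\eta\qquad\text{for all }k\text{ and }T.$$
Optimizing $\eta$ in hindsight would give (6) with $C=O(K^{q-1})$. By Corollary 7(ii), the true value is $\Theta(K\ln T)$. Tuning thus multiplies the main term of the regret by a factor of order $K^{1-q/2}\sqrt{\ln T}$, whatever the method. For (1) and (3), in contrast, it costs only logarithmic factors.

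## 6. Other results

### 6.1. Exact optimality of Prod

Theorem 1 leaves room for constant factors. If the constant in front of $\ln K$ is prescribed, the best penalty can be identified exactly, and convexity is not needed.

Prod with a single rate $\eta\in(0,1]$ plays $p_{k,t}\propto\prod_{s<t}(1+\eta r_{k,s})$. By induction, these products are positive and $|r_{k,t}|<1$. They always sum to $K$, so $\sum_t\ln(1+\eta r_{k,t})\le\ln K$ for every $k$. Equivalently,
$$R_{k,T}\le\sum_{t=1}^T\psi_\eta(r_{k,t})+\frac{\ln K}\eta,\qquad\text{where }\psi_\eta(r)=r-\frac{\ln(1+\eta r)}\eta .$$

**Theorem 8.** *Let $\psi:[-1,1]\to\mathbb R$ be any function that is differentiable at $0$, with $\psi(0)=\psi'(0)=0$. Assume that $\psi(u)<\psi_\eta(u)$ for some $u\in(-1,1)$. Then there are $\eta'\in(0,\eta)$ and $c\in\mathbb R$, not depending on $K$, with the following property. If $R_{k,T}\le\sum_t\psi(r_{k,t})+b$ is attainable at every horizon, then $b>(\ln K)/\eta'-c$.*

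This is an analogue, for excess losses, of the optimality of the Aggregating Algorithm (Vovk, 1998). The proof is in the spirit of the lower bounds for drifting games (Schapire, 2001), with an extreme-point argument as in Beck and Fiala (1981).

**Proof.** Let $f(r)=r-\psi(r)$, and note that $u\ne0$. As $v\to0$,
$$\frac{1+v}v\Bigl(\mathbb E\bigl[\mathrm e^{\eta f(uY_v)}\bigr]-1\Bigr)\longrightarrow\mathrm e^{\eta f(u)}-1-\eta u>0 .$$
We can therefore fix $v$ with $(1+v)|u|\le1$, and then $\eta'\in(0,\eta)$, such that $\mathbb E[\mathrm e^{\eta'f(uY_v)}]=1+2\rho$ for some $\rho>0$.

Let $I$ be the interval with endpoints $u$ and $-vu$. Let $A$ be the affine function that agrees with $\mathrm e^{\eta'f}$ at these endpoints, and let $\bar A=\max_IA$. Then $A(0)=1+2\rho$. Set $c=\ln(2\bar A/\rho)/\eta'$ and suppose that $b\le(\ln K)/\eta'-c$. The weights $w_{k,t}=\exp\bigl(\eta'\sum_{s\le t}f(r_{k,s})\bigr)$ then never exceed $\rho K/(2\bar A)$. Let $W_t$ be their sum.

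At round $t$, the adversary realizes a vertex of the polytope
$$\{\boldsymbol r\in I^K:\ \boldsymbol p_t^\top\boldsymbol r=0,\ \boldsymbol w_{t-1}^\top\boldsymbol r=0\},$$
which is nonempty because it contains $\boldsymbol 0$. All but at most two coordinates of a vertex are endpoints of $I$. Consequently,
$$W_t\ge\sum_kw_{k,t-1}A(r_{k,t})-2\bar A\max_kw_{k,t-1}\ge(1+2\rho)W_{t-1}-\rho K .$$
Since $W_0=K$, induction gives $W_T\ge(1+\rho)^TK$. For large $T$, this contradicts the bound on the weights. ∎

### 6.2. Experts that report their confidences

Suppose that each expert announces a confidence $I_{k,t}\in[0,1]$ before round $t$, and that its instantaneous regret is defined as $I_{k,t}(\widehat\ell_t-\ell_{k,t})$. The reduction of Gaillard et al. (2014, Section 4) runs any standard strategy on modified losses in $[0,1]$ whose instantaneous regrets are exactly these quantities. Our upper bounds therefore carry over. In particular, Theorem 5 gives
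$$\sum_tI_{k,t}(\widehat\ell_t-\ell_{k,t})\le7\sqrt{\Lambda\sum_tI_{k,t}^2\,(\ell_{k,t}-\widehat\ell_t)_+^2}+2\Lambda .$$

Conversely, the adversary of Lemma 3 selects the pair $\{j,K\}$ before it sees $\boldsymbol p_t$, and all other instantaneous regrets are zero. It may thus announce confidence $1$ for this pair and $0$ for the other experts. Hence Theorem 4, and with it the factor $\sqrt{K\ln T}$, holds even for sleeping experts of which only two are awake at each round.

---

# Additional Material

## A. Omitted proofs

For a penalty $\phi$, let $c_\pm=\lim_{x\downarrow0}\phi(\pm x)/x\in[0,1]$. By (7), these limits exist and $\phi(\pm x)\ge c_\pm x$ for $x\in[0,1]$.

### A.1. Proof of Lemma 2

(i) By (7), $\phi(-xz)/x$ is nondecreasing in $x$ for each $z$, which gives the first claim. For the second, let $x\le\rho\le1$. Evaluating the ratio that defines $\kappa(x/\rho)$ at $\rho z$ gives
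$$\kappa(x/\rho)\le\frac{(x/\rho)\,\phi(\rho z)+\phi(-xz)}{\rho^2z^2}\le\frac{x\,\phi(z)+\phi(-xz)}{\rho^2z^2}.$$
Hence $\kappa(x/\rho)\le\kappa(x)/\rho^2$.

(ii) By definition, $\kappa(p_k)r_k^2\le p_k\phi(r_k)+\phi(-p_kr_k)$. Let $\mu=\sum_kp_k(r_k)_+=\sum_kp_k(r_k)_-$. By (7), $\phi$ is superadditive on each side of $0$. This and Jensen's inequality give
$$\sum_k\phi(-p_kr_k)\le\phi(-\mu)+\phi(\mu)\le\sum_kp_k\,\phi\bigl(-(r_k)_-\bigr)+\sum_kp_k\,\phi\bigl((r_k)_+\bigr)=\sum_kp_k\,\phi(r_k).$$

(iii) Let $f(z)=x\phi(z)+\phi(-xz)$, and pick $z\ne0$ with $2f(z)<Az^2$. As $v\downarrow0$, both $f(vz)/v$ and $f(-vz)/v$ tend to $x|z|(c_++c_-)$. By (7), this limit is at most $f(z)$. For $Z=zY_v$ and $v$ small enough, we thus have
$$\frac{\mathbb E[f(Z)]}{\mathbb E[Z^2]}\le\frac{f(z)+f(-vz)/v}{z^2}<A.\qquad∎$$

### A.2. Proof of Corollary 6

*The equivalences.* If $\theta_\phi>0$, then $J_K(\phi)\le(1+\ln K)/\theta_\phi$. If $\theta_\phi=0$, then $\kappa_\phi(x)/x\to0$ as $x\to0$ by Lemma 2(i), so $J_K(\phi)\ge\int_{1/K}^1\mathrm dx/\kappa_\phi(x)$ is not $O(\ln K)$. By Theorem 1, (i) and (ii) are equivalent.

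Linear terms cancel in (8), so (iii) implies $\kappa_\phi(x)\ge\theta x$, and hence (ii). Conversely, let $x\to0$ in the inequality $\theta_\phi r^2\le\phi(r)+\phi(-xr)/x$. Using $\phi(r)\ge c_+r_++c_-r_-$, we get
$$\theta_\phi r^2\le\phi(r)+c_-r_++c_+r_-\le2\phi(r)+(c_--c_+)\,r,\tag{14}$$
so (ii) implies (iii).

*The upper bound.* Theorem 1 of Gaillard et al. (2014) states that ML-Prod, run on $N$ experts with uniform initial weights and rates $\eta_i\le1/2$, ensures
$$R_{i,T}\le\frac{\ln N}{\eta_i}+\eta_i\sum_tr_{i,t}^2\qquad\text{for all }i.$$
We run it on copies of each expert with the rates $2^{-i}$, for $1\le i\le\lceil\log_2(2T)\rceil$, so that $\ln N=L$. Fix $k$ and abbreviate $R=R_{k,T}$, $\Phi=\Phi_{k,T}$ and $V=\sum_tr_{k,t}^2$. If $V\le4L$, the rate $1/2$ gives $R\le4L$. Otherwise some rate lies in $[\frac12\sqrt{L/V},\sqrt{L/V}]$ and gives $R\le3\sqrt{LV}$. In both cases, the second-order bound $R\le\sqrt{C_0V}+C_0$ holds with $C_0=9L$.

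We may assume $R\ge0$ and $\theta_\phi>0$. Then (14) gives $\theta_\phi V\le2\Phi+R$, so that
$$R\le\sqrt{2C_0\Phi/\theta_\phi}+\frac R2+\frac{C_0}{2\theta_\phi}+C_0 .$$
As $\theta_\phi\le2$, this implies (6) with $C=8C_0/\theta_\phi$.

*The lower bound.* Halving, followed by zero losses, produces an expert with $R\ge m/2$ and $\Phi\le R$. For this expert, (6) gives $R\le\sqrt{CR}+C\le R/2+3C/2$. Thus
$$C_{K,T}(\phi)\ge\lfloor\log_2K\rfloor/6\qquad\text{for }T\ge\log_2K.\tag{15}$$
This settles the case $\theta_\phi\ge1/32$. Otherwise, let $K'=\min\{K,\lfloor1/(16\theta_\phi)\rfloor\}\ge2$, with $K'=K$ if $\theta_\phi=0$, and let $\theta=1/(8K')$. Since $\theta>\theta_\phi$, some pair $(u,v)$ satisfies (12). Theorem 4, applied to $K'$ experts, gives $C_{K,T}(\phi)\ge K'(\ln4)/4500$ for all large $T$. ∎

### A.3. Proof of Corollary 7

(i) Here $\phi$ dominates one of $r_-$, $r_+$ and $r^2$, so $\theta_\phi\ge1$. The claim follows from Corollary 6 and (15).

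(ii) Here $\phi$ dominates $r_-^2$ or $r_+^2$, so Theorem 5 gives the upper bound. For the lower bound, let $\theta\le1/16$. We take $u$ on the side of the exponent $s'$, with
$$|u|=(\theta/2)^{1/(s'-2)},\qquad v=(\theta u^2/2)^{1/(s-1)},$$
where $|u|=1$ if $s'=\infty$. Then $\phi(u)\le\theta u^2/2$ and $\phi(-vu)\le v^s=\theta vu^2/2$, so (12) holds.

There is an $n$, depending only on $a$ and $b$, such that $4/(\theta^3u^2v)\le\theta^{-n}$ for all $\theta\le1/16$. For $T\ge K^{4n}$ we choose $\theta=T^{-1/n}$. Then $1/\theta\ge K^4\ge8K$ and $2K\le\theta^{-1/2}$. Theorem 4 gives $C_{K,T}(\phi)\ge K(\ln T)/(9000\,n)$.

(iii) Let $\varepsilon=T^{-1/(2s-2)}$, so that $\varepsilon\sqrt T=T\varepsilon^s=\varepsilon^{2-s}=M$. We run Algorithm 2 with the square on the side of the exponent $s$. Since $r^2\le\varepsilon^2+\varepsilon^{2-s}|r|^s$, the corresponding one-sided sum of squares is at most $M^2+M\Phi_{k,T}$. Theorem 5 then gives (6) with $C=49\Lambda M$.

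For the lower bound, it suffices to consider two experts. Draw the loss vectors independently and uniformly from $\{(0,\varepsilon),(\varepsilon,0)\}$. By Khintchine's inequality, the expected regret against the better expert is at least $\varepsilon\sqrt{T/8}\ge M/3$. On the other hand, $\Phi_{k,T}\le T\varepsilon^s=M$ for every outcome. Thus (6) requires $M/3\le\sqrt{CM}+C$, which forces $C\ge M/16$. ∎
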